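# A Sharp Intersection Formula for Lipschitz Decision Rules in Parametric Convex Optimization on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a multivalued mapping between Hilbert spaces which has a closed convex graph and is $\kappa$-Lipschitz on its domain, and let $L>\kappa$. We prove that every $L$-Lipschitz mapping $\sigma$ can be corrected to a selection $s$ of $F$ which is still $L$-Lipschitz and satisfies $\|s(x)-\sigma(x)\|\le(1-\kappa^2/L^2)^{-1/2}d(\sigma(x),F(x))$ throughout the domain. The constant is optimal. For fixed $\kappa/L$, a value of $s$ is obtained to relative accuracy $\varepsilon$ from $O(\log^4(1/\varepsilon))$ values of $\sigma$ and exact projections onto the graph, in any dimension. For separable spaces, the estimate gives a global intersection formula in $L^p$ between Lipschitz rules and feasible rules. For convex programs over such rules with a continuous objective, we deduce the subdifferentials of the marginal function and the existence of multipliers with a sharp pointwise bound. No interiority, compactness or polyhedrality is assumed.

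**Key Words.** Intersection formula; marginal function; decision rule; Lipschitz selection; Lagrange multiplier

**AMS Subject Classifications:** 49J53; 54C65; 90C25; 90C31.

## 1 Introduction

Much of subdifferential calculus follows from one metric inequality. Closed subsets $C$ and $D$ of a normed space satisfy the *intersection formula* at $\bar\zeta\in C\cap D$ when, for some $a>0$,

$$d(\zeta,C\cap D)\le a\big(d(\zeta,C)+d(\zeta,D)\big)\quad\text{for all }\zeta\text{ near }\bar\zeta. \tag{1}$$

An and Jourani [1], continuing [2, 3], showed that (1) gives an exact formula for the subdifferential of the marginal function of a convex program. The difficulty is then to verify (1). The sufficient conditions discussed in [1] rest on polyhedrality, compactness or interiority.

A basic problem of parametric optimization lies outside these conditions. Let $X$ and $Y$ be Hilbert spaces, and let $F(x)\subset Y$ be the set of feasible decisions for the parameter $x\in X$. Suppose that $F$ has a closed convex graph and that

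$$d(y,F(x'))\le\kappa\|x-x'\|\quad\forall (x,y)\in\operatorname{Gr}F,\ \forall x'\in\operatorname{dom}F. \tag{2}$$

One wishes to minimize an expected cost over *decision rules* $x\mapsto s(x)$ that are feasible and are Lipschitz with a prescribed constant $L$. In $L^p$, the two sets of rules, and even their difference, typically have empty interior. We show that they nevertheless satisfy (1) whenever $L>\kappa$.

**Correction of decision rules.** Theorem 3.1 associates with each $L$-Lipschitz mapping $\sigma$ an $L$-Lipschitz selection $s$ of $F$ such that

$$\|s(x)-\sigma(x)\|\le\gamma\,d(\sigma(x),F(x))\quad\forall x\in\operatorname{dom}F,\qquad \gamma:=\frac1{\sqrt{1-\kappa^2/L^2}}. \tag{3}$$

Thus feasibility is restored with no increase of the Lipschitz constant, and the change at each point is controlled by the violation at that point. The factor $\gamma$ is optimal, and in general no finite factor works for $L=\kappa$.

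**Evaluation of the corrected rule.** The construction is explicit. Theorem 3.2 computes $s(x)$, with error at most $\varepsilon\,d(\sigma(x),F(x))$, from $O(\gamma^6\log^4(2\gamma/\varepsilon))$ values of $\sigma$ and exact projections onto $\operatorname{Gr}F$. Computations for different parameters share no information, yet they approximate the same $L$-Lipschitz selection.

**Subdifferential calculus.** For separable $X$ and $Y$, estimate (3) can be integrated. This gives (1) in $L^p$ and, for continuous convex objectives, the subdifferentials of the marginal function (Theorem 4.1). It also shows that the constraint $s(x)\in F(x)$ has a multiplier which is a function, bounded at almost every point by $\gamma$ times the norm of a subgradient of the cost (Corollary 4.1).

The closest earlier construction is the parametrization method in Aubin and Frankowska [4, Chapter 9]. For finite-dimensional $Y$, it takes the Steiner point of the intersection of $F(x)$ with the ball of center $\sigma(x)$ and radius $2d(\sigma(x),F(x))$. This needs only convex values and gives a pointwise estimate. However, it replaces $L$ by a dimension-dependent multiple of $L+\kappa$, so it does not give (1). Moreover, the Steiner point has no Lipschitz analogue in infinite dimensions [13]. In Banach spaces, Dontchev [8] obtained continuous calm selections, and Messerschmidt [12] obtained selections that are pointwise Lipschitz on a dense set.

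Preservation of the Lipschitz constant is the subject of the Kirszbraun–Valentine theorem [10, 17]. Kopecká [11] and Ciosmak [7] studied how close an extension can stay to a given mapping in the uniform norm. In particular, [7] treats the constraint that the extension remain within a fixed distance of an affine mapping. Our proof couples copies of the projection onto $\operatorname{Gr}F$ so that parameters and decisions pass through them in opposite directions. This way of composing contractions is known in linear scattering theory as Redheffer's star product [14].

Section 2 fixes the notation. Section 3 proves (3) and gives the algorithm, and Section 4 applies (3) to marginal functions. Section 5 contains comparisons and shows the sharpness of the results. Section 6 concludes.

## 2 Preliminaries

All spaces are real. We write $\partial$ and $N(\cdot\,;\cdot)$ for the subdifferential and the normal cone of convex analysis, and $\delta_C$ for the indicator function of $C$. The singular subdifferential of a convex function $m$ finite at $\bar z$ is $\partial^\infty m(\bar z)=N(\bar z;\operatorname{dom}m)$. The coderivative of a mapping $\mathcal F$ with convex graph is

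$$D^*\mathcal F(\bar z,\bar s)(s^*)=\{z^*:(z^*,-s^*)\in N((\bar z,\bar s);\operatorname{Gr}\mathcal F)\}.$$

**Theorem 2.1** (see [1, Theorem 4.1]). *Let $Z,E$ be Banach spaces, let $f:Z\times E\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $\mathcal F:Z\rightrightarrows E$ have a closed convex graph. Put $m(z)=\inf\{f(z,s):s\in\mathcal F(z)\}$, and suppose that $m(\bar z)$ is finite and attained at $\bar s$. If $\operatorname{epi}f$ and $\operatorname{Gr}\mathcal F\times\mathbb R$ satisfy (1) at $(\bar z,\bar s,f(\bar z,\bar s))$, then*

$$\partial m(\bar z)=\bigcup_{(z^*,s^*)\in\partial f(\bar z,\bar s)}\{z^*+D^*\mathcal F(\bar z,\bar s)(s^*)\}.$$

We use two further classical results. By the Moreau–Rockafellar theorem, $\partial(f_1+f_2)=\partial f_1+\partial f_2$ for proper convex functions, one of which is finite and continuous [18]. By the Kirszbraun–Valentine theorem, an $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space [10, 17].

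The metric projection $P$ onto a nonempty closed convex subset $G$ of a Hilbert space satisfies (see [5])

$$\langle\zeta-P\zeta,\zeta'-P\zeta\rangle\le0\quad\forall\zeta'\in G \tag{4}$$

and, for all $\zeta,\zeta'$,

$$\|P\zeta-P\zeta'\|^2+\|(\zeta-P\zeta)-(\zeta'-P\zeta')\|^2\le\|\zeta-\zeta'\|^2. \tag{5}$$

From now on $X$ and $Y$ are Hilbert spaces. Our basic assumption is the following.

**(A)** The mapping $F:X\rightrightarrows Y$ has a nonempty closed convex graph and satisfies (2).

We put $\Omega=\operatorname{dom}F$. A *selection* of $F$ is a mapping $s:\Omega\to Y$ with $s(x)\in F(x)$ for all $x$. Under (A), the convex set $\Omega$ is closed. Indeed, by (2), a sequence in $\Omega$ with summable increments lifts to a Cauchy sequence in $\operatorname{Gr}F$.

Assumption (A) holds, for some $\kappa$, if the graph is a nonempty convex polyhedron in finite dimensions [9], or if it is a closed convex cone and $\Omega=X$ [16]. It also holds, with $\kappa=R/r$, when a closed convex mapping with range of diameter $R$ is restricted to a nonempty closed convex set whose closed $r$-neighborhood lies in the domain. To see this, prolong the segment from $x$ to $x'$ by the length $r$ and use convexity of the graph.

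## 3 Intersection formulas

Assume (A), fix $L>\kappa$, and put $\theta=\kappa/L$, so that $\gamma^2=1/(1-\theta^2)$. Let $P$ be the projection onto $\operatorname{Gr}F$ for the norm $(L^2\|x\|^2+\|y\|^2)^{1/2}$, and let $P_X$ be its first component.

In the two lemmas below and in the proofs of Theorems 3.1 and 3.2, we multiply the norm of $X$ by $L$. Then $L=1$, and (2) holds with the constant $\theta<1$.

**Lemma 3.1.** *Let $\sigma:\Omega\to Y$ be $1$-Lipschitz. For each $x\in\Omega$ there is a unique pair $(x',y')\in\operatorname{Gr}F$ such that*

$$(x',y')=P(x,\sigma(x')).$$

*The mapping $T\sigma:x\mapsto y'$ is $1$-Lipschitz on $\Omega$.*

*Proof.* Take $b,\tilde b\in Y$, and put $h=b-\tilde b$ and $(u,v)=P(x,b)-P(x,\tilde b)$. By (5),

$$2\|u\|^2+\|v\|^2+\|h-v\|^2\le\|h\|^2.$$

As $\|v\|^2+\|h-v\|^2\ge\|h\|^2/2$, we get $\|u\|\le\|h\|/2$. Hence $b\mapsto\sigma(P_X(x,b))$ is a strict contraction of $Y$. Its unique fixed point $b$ gives the unique pair $(x',y')=P(x,b)$.

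If $(\tilde x',\tilde y')$ corresponds to $\tilde x$, then

$$\|x'-\tilde x'\|^2+\|y'-\tilde y'\|^2\le\|x-\tilde x\|^2+\|\sigma(x')-\sigma(\tilde x')\|^2\le\|x-\tilde x\|^2+\|x'-\tilde x'\|^2.$$

Thus $\|y'-\tilde y'\|\le\|x-\tilde x\|$. □

Put $\sigma_0=\sigma$ and $\sigma_N=T\sigma_{N-1}$. Fix $x\in\Omega$ and $N\ge1$. Starting from $x_N=x$, let $x_{k-1}$ be the point $x'$ given by Lemma 3.1 for $\sigma_{k-1}$ and $x_k$, and put $y_k=\sigma_k(x_k)$. All the $x_k$ lie in $\Omega$, and

$$x_N=x,\qquad y_0=\sigma(x_0),\qquad (x_{k-1},y_k)=P(x_k,y_{k-1})\quad(1\le k\le N). \tag{6}$$

We call (6) the *chain of length $N$ at $x$*. Its output is $y_N=\sigma_N(x)$. Write $e=d(\sigma(x),F(x))$ and

$$u_k=x_k-x_{k-1},\quad v_k=y_k-y_{k-1},\quad W=\sum_{k=1}^N\|v_k\|,\quad \Delta=\sum_{k=1}^N\big(\|u_k\|^2+\|v_k\|^2\big).$$

**Lemma 3.2.** *The chain (6) has the following properties.*

(i) *$d(y_k,F(x_k))\le\theta\|u_k\|$ and $\|u_k\|\le\theta\|v_k\|$ for $1\le k\le N$. Moreover, $\|v_{k+1}\|\le\theta\|u_k\|$ for $1\le k<N$.*

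(ii) $(1-\theta^2)W^2\le\Delta$.

(iii) $\|y_N-\sigma(x)\|^2+\Delta\le2e\|y_N-y_0\|$.

*Proof.* (i) The first inequality follows from (2), because $y_k\in F(x_{k-1})$ and $x_k\in\Omega$. By (4) and (6),

$$\langle u_k,\xi-x_{k-1}\rangle\le\langle v_k,\eta-y_k\rangle\quad\forall(\xi,\eta)\in\operatorname{Gr}F. \tag{7}$$

Choose $\xi=x_k$, and let $\eta$ be the point of $F(x_k)$ nearest to $y_k$. Then $\|u_k\|^2\le\theta\|v_k\|\|u_k\|$, which gives the second inequality.

With $\xi=x_{k-1}$, relation (7) says that $y_k$ is the projection of $y_{k-1}$ onto $F(x_{k-1})$. Applying this with $k+1$ in place of $k$, we obtain $\|v_{k+1}\|=d(y_k,F(x_k))\le\theta\|u_k\|$.

(ii) Put $W_k=\sum_{j=k}^N\|v_j\|$ and $W_{N+1}=0$. By (i), $\|v_{j+1}\|\le\theta^2\|v_j\|$, and therefore $(1-\theta^2)W_{k+1}\le\theta\|u_k\|$ for $1\le k\le N$. Consequently,

$$(1-\theta^2)(W_k^2-W_{k+1}^2)\le(1-\theta^2)\|v_k\|^2+2\theta\|v_k\|\|u_k\|\le\|v_k\|^2+\|u_k\|^2.$$

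Summation over $k$ proves (ii).

(iii) Let $\hat y$ be the point of $F(x)$ nearest to $\sigma(x)$. Since $P(x,\hat y)=(x,\hat y)$, inequality (5) gives

$$\|x_{k-1}-x\|^2+\|y_k-\hat y\|^2+\|u_k\|^2+\|v_k\|^2\le\|x_k-x\|^2+\|y_{k-1}-\hat y\|^2.$$

Summing and using $x_N=x$, we find

$$\|x_0-x\|^2+\|y_N-\hat y\|^2+\Delta\le\|y_0-\hat y\|^2.$$

Expanding the squares in $Y$ about $\sigma(x)$ turns this into

$$\|x_0-x\|^2+\|y_N-\sigma(x)\|^2+\Delta\le\|y_0-\sigma(x)\|^2+2\langle y_N-y_0,\hat y-\sigma(x)\rangle.$$

Finally, $\|y_0-\sigma(x)\|=\|\sigma(x_0)-\sigma(x)\|\le\|x_0-x\|$ and $\|\hat y-\sigma(x)\|=e$. □

We can now prove the main result of the paper.

**Theorem 3.1.** *Assume (A), let $L>\kappa$, and let $\sigma:\Omega\to Y$ be $L$-Lipschitz. Then $\sigma_N$ converges pointwise to an $L$-Lipschitz selection $s$ of $F$, and*

$$\|s(x)-\sigma(x)\|\le\frac{d(\sigma(x),F(x))}{\sqrt{1-\kappa^2/L^2}}\quad\forall x\in\Omega.$$

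*Moreover, for $N\ge1$,*

$$\|s(x)-\sigma_N(x)\|\le4\gamma^4\theta^{2N}d(\sigma(x),F(x)). \tag{8}$$

*Proof.* Since $\|y_N-y_0\|\le W$, parts (ii) and (iii) of Lemma 3.2 give

$$0\le\|\sigma_N(x)-\sigma(x)\|^2\le2eW-(1-\theta^2)W^2\le\gamma^2e^2.$$

Thus, for a chain of any length at $x$,

$$\|\sigma_N(x)-\sigma(x)\|\le\gamma e,\qquad W\le2\gamma^2e. \tag{9}$$

In the chain of length $N+1$ we have $\sigma_{N+1}(x)=\sigma_N(x-u_{N+1})+v_{N+1}$. As $\sigma_N$ is $1$-Lipschitz, Lemma 3.2(i) and (9) yield

$$\|\sigma_{N+1}(x)-\sigma_N(x)\|\le\|u_{N+1}\|+\|v_{N+1}\|\le2\theta^{2N}\|v_1\|\le4\gamma^2\theta^{2N}e.$$

So $\sigma_N(x)$ has a limit $s(x)$ satisfying (8). The mapping $s$ is $1$-Lipschitz, and (3) follows from (9). In the chain of length $N$,

$$d(\sigma_N(x),F(x))\le\theta\|u_N\|\le\theta^{2N}\|v_1\|\le2\gamma^2\theta^{2N}e.$$

Since $F(x)$ is closed, $s(x)\in F(x)$. □

The definition of $\sigma_N$ involves $N$ nested fixed point problems. The nesting can be avoided by updating the whole chain at once. Given $x\in\Omega$ and $N$, start from $x_k^0=x$ and $y_k^0=\sigma(x)$ for all $k$. For $t=0,1,\dots$, set

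$$x_N^t=x,\qquad y_0^t=\sigma(x_0^t),\qquad (x_{k-1}^{t+1},y_k^{t+1})=P(x_k^t,y_{k-1}^t)\quad(1\le k\le N). \tag{10}$$

Each round uses $N$ projections and one value of $\sigma$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $0<\varepsilon<1$ and*

$$N=\lceil\gamma^2\ln(8\gamma^4/\varepsilon)\rceil,\qquad n=\lceil\log_2(80N\gamma^4/\varepsilon^2)\rceil.$$

*After $t=2N^2n$ rounds of (10),*

$$\|y_N^t-s(x)\|\le\varepsilon\,d(\sigma(x),F(x)).$$

*The number of projections is $2N^3n=O(\gamma^6\log^4(2\gamma/\varepsilon))$, with an absolute implied constant.*

*Proof.* We compare (10) with the chain (6). Put $a_k^t=x_k^t-x_k$ and $b_k^t=y_k^t-y_k$. Then $a_N^t=0$ and $\|b_0^t\|\le\|a_0^t\|$. For $1\le k\le N$, let

$$\alpha_k^t=a_{k-1}^{t+1}-a_k^t,\qquad \beta_k^t=b_k^{t+1}-b_{k-1}^t,$$

and define

$$Q_t=\sum_{k=1}^N\big(\|a_{k-1}^t\|^2+\|b_k^t\|^2\big),\qquad R_t=\|b_N^t\|^2+\sum_{k=1}^N\big(\|\alpha_k^t\|^2+\|\beta_k^t\|^2\big).$$

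By (5),

$$\|a_{k-1}^{t+1}\|^2+\|b_k^{t+1}\|^2+\|\alpha_k^t\|^2+\|\beta_k^t\|^2\le\|a_k^t\|^2+\|b_{k-1}^t\|^2.$$

Summing over $k$ and using the two boundary relations, we get $R_t\le Q_t-Q_{t+1}$. In particular, $Q_t$ is nonincreasing.

For $t\ge N$ and $1\le k\le N$, telescoping gives

$$a_{k-1}^t=\sum_{j=0}^{N-k}\alpha_{k+j}^{t-1-j},\qquad b_k^t=b_N^{t+N-k}-\sum_{j=1}^{N-k}\beta_{k+j}^{t+j-1}.$$

Each right-hand side has at most $N$ terms. No indexed term occurs for two values of $k$, and all time indices lie between $t-N$ and $t+N-1$. The Cauchy–Schwarz inequality therefore gives

$$Q_{t+N}\le Q_t\le N\sum_{i=t-N}^{t+N-1}R_i\le N(Q_{t-N}-Q_{t+N}).$$

So $2N$ rounds multiply $Q$ by at most $N/(N+1)$. As $(1+1/N)^N\ge2$, it follows that $Q_{2N^2n}\le2^{-n}Q_0$.

By Lemma 3.2(i), $\|x-x_k\|\le W$, and hence $\|\sigma(x)-y_k\|\le2W$. Thus (9) gives $Q_0\le5NW^2\le20N\gamma^4e^2$. By the choice of $n$, we have $\|y_N^t-\sigma_N(x)\|\le\varepsilon e/2$ for $t=2N^2n$. Since $\theta^{2N}\le\exp(-N/\gamma^2)$, estimate (8) gives $\|\sigma_N(x)-s(x)\|\le\varepsilon e/2$. □

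At the threshold $L=\kappa$, a Hölder estimate remains valid on bounded domains.

**Proposition 3.1.** *Assume (A), and suppose that $\Omega$ has finite diameter $\rho$. For each $\kappa$-Lipschitz $\sigma:\Omega\to Y$ there is a $\kappa$-Lipschitz selection $s$ such that, with $e(x)=d(\sigma(x),F(x))$,*

$$\|s(x)-\sigma(x)\|\le2e(x)+\sqrt{2\kappa\rho\,e(x)}\quad\forall x\in\Omega. \tag{11}$$

*Proof.* Apply the construction with any $L>\kappa$. Since $\|y_0-\sigma(x)\|\le\kappa\rho$, Lemma 3.2(iii) shows that $r=\|\sigma_N(x)-\sigma(x)\|$ satisfies $r^2\le2e(x)(r+\kappa\rho)$. Solving for $r$ and letting $N\to\infty$, we see that the set $K_L$ of $L$-Lipschitz selections satisfying (11) is nonempty.

By Tychonoff's theorem, $K_L$ is compact for pointwise weak convergence. These sets decrease as $L\downarrow\kappa$, so they have a common element. □

**Remark 3.1.** The construction also produces optimal rules. Let $f$ be proper, convex and lower semicontinuous on $X\times Y$, and consider

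$$H(x,t)=\{y\in F(x):f(x,y)\le t\}.$$

Up to the order of the variables, its graph is $\operatorname{epi}f\cap(\operatorname{Gr}F\times\mathbb R)$. Suppose that $H$ satisfies (A) on $X\times\mathbb R$ with $\kappa<L$. Suppose also that $m(x)=\inf_{y\in F(x)}f(x,y)$ is attained and $\ell$-Lipschitz on its domain.

Regard an $L$-Lipschitz rule $\sigma$ as a function of $(x,t)$, and let $s$ be its correction for $H$. Then $x\mapsto s(x,m(x))$ is an $L\sqrt{1+\ell^2}$-Lipschitz selection of the solution mapping $M$, and it differs from $\sigma(x)$ by at most $\gamma\,d(\sigma(x),M(x))$. Once $m(x)$ is known, Theorem 3.2 evaluates it.

## 4 Subdifferentials of marginal functions

In this section $X$ and $Y$ are separable, $L>\kappa$, and $1\le p<\infty$. Let $\mu$ be a Borel probability measure on $X$ with $\int\|x\|^p\,d\mu<\infty$. Put $E=L^p(\mu;Y)$, so that $E^*=L^{p'}(\mu;Y)$ with $1/p+1/p'=1$. Define

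$$\mathcal L=\{w\in E: w\text{ has an }L\text{-Lipschitz representative on }X\},$$

$$\mathcal S(F)=\{w\in E:w(x)\in F(x)\ \ \mu\text{-a.e.}\}.$$

Under (A), both sets are convex and closed. Closedness follows by passing to almost everywhere convergent subsequences and, for $\mathcal L$, using the Kirszbraun–Valentine theorem.

**Lemma 4.1.** *Assume (A) and $\mathcal S(F)\ne\emptyset$. For every $\sigma\in\mathcal L$ there is $s\in\mathcal L\cap\mathcal S(F)$ satisfying the inequality in (3) almost everywhere. Consequently,*

$$d(w,\mathcal L\cap\mathcal S(F))\le(1+\gamma)\,d(w,\mathcal L)+\gamma\,d(w,\mathcal S(F))\quad\forall w\in E. \tag{12}$$

*Proof.* As $\mathcal S(F)\neq\emptyset$, we have $\mu(\Omega)=1$. Apply Theorem 3.1 to $\sigma|_\Omega$, and extend the resulting selection to an $L$-Lipschitz mapping $s$ on $X$. For every $w'\in\mathcal S(F)$, integration gives $\|s-\sigma\|_E\le\gamma\|\sigma-w'\|_E$. Hence

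$$\|w-s\|_E\le(1+\gamma)\|w-\sigma\|_E+\gamma\|w-w'\|_E.$$

Taking infima over $\sigma$ and $w'$ proves (12). □

Now let the constraint depend on a further parameter $z$ in a Banach space $Z$. We make the following assumption on the mappings $F_z:X\rightrightarrows Y$.

**(B)** Every $F_z$ with nonempty graph satisfies (A), with the same $\kappa<L$. For each $x$, the set $\{(z,y):y\in F_z(x)\}$ is closed and convex.

An example is $F_z(x)=F(x+Bz)$, where $F$ satisfies (A) and $B:Z\to X$ is a bounded linear operator. Under (B), the mapping $\mathcal F(z)=\mathcal S(F_z)$ has a closed convex graph. For a continuous convex function $J:Z\times E\to\mathbb R$, consider

$$m(z)=\inf\{J(z,s):s\in\mathcal L,\ s\in\mathcal F(z)\}. \tag{13}$$

**Theorem 4.1.** *Assume (B), and let $\bar s$ solve (13) for $z=\bar z$. Then*

$$\partial m(\bar z)=\bigcup_{(z^*,g)\in\partial J(\bar z,\bar s)}\ \bigcup_{h\in N(\bar s;\mathcal L)}\{z^*+D^*\mathcal F(\bar z,\bar s)(g+h)\}$$

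*and $\partial^\infty m(\bar z)=D^*\mathcal F(\bar z,\bar s)(0)$.*

*Proof.* Put $f=J+\delta_{Z\times\mathcal L}$, $C_1=\operatorname{epi}f$ and $C_2=\operatorname{Gr}\mathcal F\times\mathbb R$. We verify (1) at $\bar\zeta=(\bar z,\bar s,J(\bar z,\bar s))$, using the sum norm. Let $\ell$ be a Lipschitz constant of $J$ near $(\bar z,\bar s)$.

Take $\zeta_1=(z_1,\sigma,t_1)\in C_1$ and $\zeta_2=(z_2,w,t_2)\in C_2$. Lemma 4.1, applied to $F_{z_2}$, gives $s\in\mathcal L\cap\mathcal F(z_2)$ with $\|s-\sigma\|_E\le\gamma\|\sigma-w\|_E$. Thus

$$r:=\|z_1-z_2\|+\|s-\sigma\|_E\le\gamma\|\zeta_1-\zeta_2\|.$$

If $\zeta_1$ and $\zeta_2$ are close enough to $\bar\zeta$, then $J(z_2,s)\le t_1+\ell r$. So $(z_2,s,t_1+\ell r)\in C_1\cap C_2$, and

$$d(\zeta_1,C_1\cap C_2)\le(1+\ell)\gamma\|\zeta_1-\zeta_2\|.$$

For $\zeta$ near $\bar\zeta$, almost nearest points of $C_1$ and $C_2$ to $\zeta$ are also near $\bar\zeta$. Taking them as $\zeta_1$ and $\zeta_2$ gives (1) with $a=1+(1+\ell)\gamma$. The first formula now follows from Theorem 2.1 and the Moreau–Rockafellar identity

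$$\partial f(\bar z,\bar s)=\partial J(\bar z,\bar s)+\{0\}\times N(\bar s;\mathcal L).$$

By Lemma 4.1, $\operatorname{dom}m=\operatorname{dom}\mathcal F$. Moreover, $z^*\in N(\bar z;\operatorname{dom}\mathcal F)$ if and only if $(z^*,0)\in N((\bar z,\bar s);\operatorname{Gr}\mathcal F)$. This proves the second formula. □

Because (3) holds at every point, the decomposition of normals can also be controlled pointwise.

**Theorem 4.2.** *Assume (A), and let $\bar s\in\mathcal L\cap\mathcal S(F)$. Every $g\in N(\bar s;\mathcal L\cap\mathcal S(F))$ can be written as $g=h+\lambda$, where $h\in N(\bar s;\mathcal L)$, $\lambda\in E^*$ and*

$$\lambda(x)\in N(\bar s(x);F(x)),\qquad\|\lambda(x)\|\le\gamma\|g(x)\|\quad\mu\text{-a.e.} \tag{14}$$

*Proof.* By (2), the function $(x,y)\mapsto d(y,F(x))$ is Lipschitz on $\Omega\times Y$. Define

$$\Phi(w)=\gamma\int_\Omega\|g(x)\|\,d(w(x),F(x))\,d\mu(x).$$

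This function is convex, vanishes at $\bar s$, and is Lipschitz on $E$ by Hölder's inequality. For $\sigma\in\mathcal L$, let $s$ be given by Lemma 4.1. Since $\langle g,s-\bar s\rangle\le0$,

$$\langle g,\sigma-\bar s\rangle\le\langle g,\sigma-s\rangle\le\Phi(\sigma).$$

Hence $g\in\partial(\delta_{\mathcal L}+\Phi)(\bar s)=N(\bar s;\mathcal L)+\partial\Phi(\bar s)$. Write $g=h+\lambda$ accordingly.

Test the inclusion $\lambda\in\partial\Phi(\bar s)$ with the function equal to a constant $y$ on a Borel set and to $\bar s$ elsewhere. Since the set is arbitrary,

$$\langle\lambda(x),y-\bar s(x)\rangle\le\gamma\|g(x)\|\,d(y,F(x))\quad\mu\text{-a.e.}$$

By separability and continuity in $y$, one exceptional null set serves for all $y$. Taking $y\in F(x)$ gives the inclusion in (14). The bound follows from $d(y,F(x))\le\|y-\bar s(x)\|$. □

**Corollary 4.1.** *Assume (A), and let $\bar s$ minimize a continuous convex function $J:E\to\mathbb R$ on $\mathcal L\cap\mathcal S(F)$. Put*

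$$\varphi(w)=\inf\{J(s):s\in\mathcal L,\ s+w\in\mathcal S(F)\},\quad w\in E. \tag{15}$$

*Then there are $g\in\partial J(\bar s)$ and $\lambda\in\partial\varphi(0)$ satisfying (14) and $-g-\lambda\in N(\bar s;\mathcal L)$.*

*Proof.* By the Moreau–Rockafellar theorem, some $g\in\partial J(\bar s)$ satisfies $-g\in N(\bar s;\mathcal L\cap\mathcal S(F))$. Write $-g=h+\lambda$ as in Theorem 4.2. If $s$ is feasible in (15), then

$$J(s)-J(\bar s)\ge-\langle h,s-\bar s\rangle-\langle\lambda,s+w-\bar s\rangle+\langle\lambda,w\rangle\ge\langle\lambda,w\rangle.$$

Thus $\lambda\in\partial\varphi(0)$. □

## 5 Comparisons with some known results

The formula of Theorem 2.1 is proved in [2] under the condition

$$0\in\operatorname{int}(\operatorname{dom}f-\operatorname{Gr}\mathcal F), \tag{16}$$

and in [3] under stronger interiority conditions. Corollary 4.1 of [1] requires that $\operatorname{epi}f$ or $\operatorname{Gr}\mathcal F\times\mathbb R$ be compactly epi-Lipschitzian (CEL) in the sense of [6]. By the definition, the sum of a CEL set and a suitable compact set contains a ball. These hypotheses fail already for bounded constraints.

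**Proposition 5.1.** *In Theorem 4.1, let $F_z=F$ for all $z$, where $\operatorname{Gr}F$ is bounded. Suppose that $Y\ne\{0\}$ and that $\mu$ has no atoms. Then, for $f=J+\delta_{Z\times\mathcal L}$, condition (16) fails, and neither $\operatorname{epi}f$ nor $\operatorname{Gr}\mathcal F\times\mathbb R$ is CEL at any point.*

*Proof.* The measure $\mu$ is concentrated on the bounded set $\Omega$. So $\mathcal L$ and $\mathcal S(F)$ lie in the proper subspace $L^\infty(\mu;Y)$ of $E$, and (16) fails.

Suppose that one of the two sets is CEL. Projecting onto $E$, we find a ball of $E$ contained in $A+K$, where $K$ is compact and $A$ is a bounded subset of $\mathcal L$ or of $\mathcal S(F)$. Such a set $A$ is bounded in $L^\infty$. Hence the functions $\|w(\cdot)\|^p$, $w\in A+K$, are uniformly integrable. No ball of $E$ has this property when $\mu$ has no atoms. □

The next example shows that the constants in Theorem 3.1 and Corollary 4.1 are optimal, and that the inequality $L>\kappa$ must be strict.

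**Example 5.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $L=1$ and $0<\theta\le1$. Put $F(x)=\{\theta x\}\times\mathbb R$ on $\Omega=[-1,1]$, so that $\kappa=\theta$. For $0\le a\le\theta$, the mapping

$$\tau_a(x)=\big(ax,\sqrt{1-a^2}\,x\big)$$

is $1$-Lipschitz, and $d(\tau_a(x),F(x))=(\theta-a)|x|$. Pointwise projection onto $F(x)$ does not preserve the Lipschitz constant, since it sends $\tau_0(x)$ to $(\theta x,x)$.

The second component of any $1$-Lipschitz selection $s$ is $\sqrt{1-\theta^2}$-Lipschitz. Therefore, at one of the points $x=\pm1$,

$$\|s(x)-\tau_a(x)\|^2\ge(\theta-a)^2+\big(\sqrt{1-a^2}-\sqrt{1-\theta^2}\big)^2.$$

If $\theta<1$, the right-hand side divided by $(\theta-a)^2$ tends to $\gamma^2$ as $a\uparrow\theta$. So $\gamma$ is optimal in (3). If $\theta=1$, the right-hand side equals $2(1-a)$. Thus no linear estimate holds, and the exponent $1/2$ in (11) is optimal.

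Now let $\mu$ be normalized Lebesgue measure on $\Omega$, and put

$$J(s)=\langle g,s\rangle,\qquad g(x)=x\big(\sqrt{1-\theta^2},-\theta\big).$$

Pairing $x$ with $-x$ shows that $J\ge0$ on $\mathcal L\cap\mathcal S(F)$, with equality at $\tau_\theta$. The rule $\tau_a$ is feasible in (15) for $w(x)=((\theta-a)x,0)$. Hence every $\lambda=(\lambda_1,\lambda_2)\in\partial\varphi(0)$ satisfies

$$\int x\lambda_1(x)\,d\mu\le\frac{J(\tau_a)}{\theta-a}=\frac{a\sqrt{1-\theta^2}-\theta\sqrt{1-a^2}}{3(\theta-a)}\qquad(0\le a<\theta).$$

If $\theta<1$, the last expression tends to $-\gamma/3$ as $a\uparrow\theta$. Since $\|g(x)\|=|x|$ and $\int x^2d\mu=1/3$, the factor $\gamma$ in (14) cannot be reduced. If $\theta=1$, the expression tends to $-\infty$, and so $\partial\varphi(0)=\emptyset$.

Unlike the Steiner point method, Theorem 3.1 requires a convex graph. Assumption (A) is unchanged when a free real variable is added to the decision. Once this is allowed, (A) is also necessary for the conclusion. A related rigidity statement for affine mappings appears in [7].

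**Proposition 5.2.** *Let $F:X\rightrightarrows Y$ have a closed graph and a convex domain $\Omega$ with at least two points. Put $\widetilde F(x)=F(x)\times\mathbb R$, and let $\kappa\ge0$. The following assertions are equivalent.*

(i) *$F$ satisfies (A).*

(ii) *For every $L>\kappa$ and every $L$-Lipschitz $\sigma:\Omega\to Y\times\mathbb R$, there are $c>0$ and an $L$-Lipschitz selection $s$ of $\widetilde F$ with $\|s(x)-\sigma(x)\|\le c\,d(\sigma(x),\widetilde F(x))$ on $\Omega$.*

*Proof.* Theorem 3.1 applied to $\widetilde F$ shows that (i) implies (ii). Assume (ii). Constant mappings $\sigma$ give an $L$-Lipschitz selection through every point of the graph, for every $L>\kappa$. This proves (2).

Take $(x_1,y_1),(x_2,y_2)\in\operatorname{Gr}F$ with $x_1\ne x_2$. Choose $L>\kappa$ and $t\in\mathbb R$ such that $\|y_2-y_1\|^2+t^2=L^2\|x_2-x_1\|^2$. The affine mapping

$$\sigma(x)=(y_1,0)+\frac{\langle x-x_1,x_2-x_1\rangle}{\|x_2-x_1\|^2}\,(y_2-y_1,t)$$

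is $L$-Lipschitz, and the selection $s$ in (ii) agrees with it at $x_1$ and $x_2$. For $x\in[x_1,x_2]$, the two closed balls with centers $\sigma(x_i)$ and radii $L\|x-x_i\|$ meet only at $\sigma(x)$. Hence $s(x)=\sigma(x)$, and the segment joining $(x_1,y_1)$ to $(x_2,y_2)$ lies in $\operatorname{Gr}F$.

If $x_1=x_2$, use (2) to approximate $(x_2,y_2)$ by points of the graph whose first coordinate differs from $x_1$. The same conclusion follows because the graph is closed. □

**Remark 5.1.** Theorem 3.1 does not extend to general Banach spaces. Take $X=Y$, let $F$ have a constant nonempty closed convex value $C$, and let $\sigma$ be the identity. Any estimate of the form (3) with $L=1$ makes $s$ a nonexpansive retraction onto $C$. In dimension at least three, such retractions exist for all $C$ only in Hilbert spaces [15].

## 6 Conclusions

For a closed convex $\kappa$-Lipschitz constraint between Hilbert spaces, feasibility and a Lipschitz bound $L>\kappa$ satisfy a pointwise intersection formula with the optimal constant $(1-\kappa^2/L^2)^{-1/2}$. An explicit projection scheme realizes the formula, although we do not claim that its number of projections is optimal. In separable spaces, the formula gives subdifferentials of marginal functions and pointwise bounded multipliers for convex programs over decision rules with continuous objectives, including programs for which the interiority and compactness conditions of [1, 2, 3] fail.
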